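# Tracking (Recently) Frequent Items in Distributed Streams by Sending Identifiers in Pieces

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of maintaining exponentially decayed frequency counts, with error tolerance $\epsilon$, at the root of an $l$-level hierarchy whose leaves observe data streams. The cost is the worst-case load on one link in one epoch. The optimal precision gradient of Manjhi, Shkapenyuk, Dhamdhere and Olston has load $\Theta(l/\epsilon)$ counts, and mergeable summaries reduce this to $\Theta(1/\epsilon)$.

We give a deterministic protocol whose load is governed by the fraction of the decayed data that is new. It reveals an item's identifier piece by piece as the item's count grows. For a fixed hierarchy, a fixed decay factor $\alpha<1$ and a universe $U$, its steady-state load is
$$(1+o(1))\,\frac{1-\alpha}{\epsilon}\,\log_2(\epsilon|U|)\ \text{ bits}$$
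as $\epsilon\to0$ and $\epsilon|U|\to\infty$, at any steady stream rate between $\omega(1/\epsilon)$ and $2^{O(1/\epsilon)}$. We prove that this is optimal among deterministic one-way protocols, including the leading constant. The result extends to growing depth when identifiers are sufficiently long. If identifiers must instead travel whole, then for fixed depth, slow decay, $\epsilon\le1-\alpha$, and large rates and universes, the optimum is $\Theta\big(\frac{1-\alpha}{\epsilon}\log\frac1{1-\alpha}\big)$ counts.

## 1 Introduction

Many monitoring systems must report, at regular intervals, which items have recently been frequent across a collection of streams. Manjhi et al. [10] studied this task for nodes arranged in a hierarchy. They summarize each epoch separately and divide the error tolerance among the levels according to a *precision gradient*. Their main optimization result is the gradient that minimizes the worst-case load on any link, and that load is $\Theta(l/\epsilon)$ counts. Agarwal et al. [1] later showed that counter summaries can be merged without accumulating error, which gives $\Theta(1/\epsilon)$ counts on any hierarchy. To our knowledge, this is the best deterministic bound known for the load in each epoch.

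Neither method takes advantage of two features of typical applications:

1. **Most of the data is old.** With decay factor $\alpha$ and steady rates, the latest epoch contributes only about a $1-\alpha$ fraction of the weighted data.
2. **Identifiers are long.** Items may be flow descriptors, URLs or query strings, so most of a transmitted count is the item's name.

We show how to use both. The first feature alone gives a saving, but with a logarithmic loss that we prove unavoidable. The second removes that loss, and the dependence on depth, from the leading term.

### 1.1 Problem Variants

Work on distributed frequency counting can be classified by the cost it bounds.

**(1) One-time aggregation:** Each node sends a single summary. Mergeable summaries [1] address this variant.

**(2) Tracking with bounded total cost:** The root keeps a current answer, and communication is summed over a long period [3, 4, 6, 8, 15]. Individual epochs may be expensive.

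**(3) Tracking with bounded load in every epoch:** The root keeps a current answer, and the bound applies to each link in each epoch, as in [10]. This cost determines the capacity a link must have.

We study Variant (3), measuring load both in counts, as [10] does, and in bits.

### 1.2 Problem Statement

The hierarchy is a tree with root $R$ whose $m$ leaves are *monitor nodes*. It has $l\ge2$ levels, so its longest root-to-leaf path has $h=l-1$ links. Fanouts may vary, and $d$ denotes the fanout of $R$. *Link $v$* joins node $v$ to its parent. Each monitor observes a stream of items from a finite set $U$.

Time is divided into epochs. An occurrence that is $j$ epochs old has weight $\alpha^j$, where $\alpha\in(0,1]$. For the streams below a node $v$ we write:

- $c_v(u)$ for the weighted count of item $u$, and $N_v=\sum_u c_v(u)$;
- $n_v$ for the number of occurrences in the current epoch;
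- $\beta_v=n_v/N_v\le1$ for the *fresh fraction*, with $\beta_v=0$ if $N_v=0$.

A superscript minus denotes a value at the end of the previous epoch, so $N_v=\alpha N_v^-+n_v$. Unsubscripted $c$ and $N$ refer to the root unless a node has been fixed. Logarithms are base 2. We assume $0<\epsilon<1$ and $\epsilon|U|\ge2$.

After every epoch, $R$ must hold an *$(\epsilon,\alpha)$-synopsis* [10]. This consists of $N$ and estimates satisfying
$$\max\{0,\ c(u)-\epsilon N\}\le\hat c(u)\le c(u)\qquad\text{for all }u\in U.$$
For any support $s\ge\epsilon$, the items with $\hat c(u)>(s-\epsilon)N$ include all those with $c(u)>sN$ and none with $c(u)<(s-\epsilon)N$.

Protocols are *one-way*. At the end of an epoch, each non-root node hears from its children and then sends one message to its parent, with silence counting as the empty message. Nodes may keep state. Local computation is exact and is not charged.

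Streams have *steady rate $k$* if every monitor receives exactly $k$ occurrences in every epoch. For $\alpha<1$ we then have $\beta_v=(1-\alpha)/(1-\alpha^t)$ in epoch $t$. The *steady-state load* is the limit superior, as $t\to\infty$, of the largest load in epoch $t$ over all links and all such inputs.

### 1.3 Overview of this Paper

**Synopses over prefixes (Section 2):** We cut identifiers into chunks and let the two ends of each link share a *ledger* of counts on identifier prefixes.

**Finding frequent items in distributed streams (Section 3):** We give a deterministic rule for updating the ledgers. It is correct on every input and needs no knowledge of stream rates. For any $\eta,\kappa\in(0,1]$, the number of bits on link $v$ in each epoch is at most
$$\Big(\frac{\beta_v+\kappa}{\epsilon}+1\Big)\Big((1+\eta)\log(\epsilon|U|)+O\Big(\frac l\eta\log^2\frac l{\eta\kappa}\Big)\Big)+2\log(n_v+1).\tag{1}$$
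This is our main result, Theorem 1. The depth $l$ does not multiply the identifier length. With a single chunk, the same protocol sends ordinary counts (Theorem 2).

**Lower bounds (Section 4):** We show that the leading term of (1) is optimal for deterministic one-way protocols when identifiers are long. We also show that protocols sending whole identifiers lose a factor of order $\log\frac1{1-\alpha}$. Table 1 compares the bounds.

*Table 1: Steady-state load for $\epsilon\le1-\alpha$. Each count contains a whole identifier.*

| Method | Load per link per epoch |
|---|---|
| Optimal precision gradient [10] | $\Theta(l/\epsilon)$ counts |
| Mergeable summaries [1], run every epoch | $\Theta(1/\epsilon)$ counts |
| Theorem 2 | $O\big(\frac{1-\alpha}{\epsilon}\,l\log\frac l{1-\alpha}\big)$ counts |
| Theorem 1, under the conditions of Corollary 1 | $(1+o(1))\frac{1-\alpha}{\epsilon}\log(\epsilon\lvert U\rvert)$ bits |

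**Remainder of paper:** Section 5 covers earlier work and the ideas we borrow from it, and Section 6 concludes. The longer proofs are in Appendices A and B.

## 2 Synopses for Recently Frequent Items

Our protocol has two parameters, an integer $r\ge1$ and a slack $\kappa\in(0,1]$. Set
$$\Lambda=2\lfloor\log(h/\kappa)\rfloor+7,\qquad q=\frac{\epsilon}{r+h\Lambda},\qquad\theta=\frac qr,\qquad\tau_v=qN_v .$$

Each monitor $v$ keeps a table $a_v$ using a decayed form of the Misra–Gries algorithm [12]. At the start of an epoch it multiplies all counts by $\alpha$. When $u$ arrives it adds 1 to $a_v(u)$. If $\lceil1/q\rceil$ counts are then positive, it subtracts the smallest of them from each. The following guarantee is standard; compare [10, Appendix A.1].

**Lemma 1** *At a monitor $v$, $0\le c_v(u)-a_v(u)\le qN_v$ for every item $u$.*

**Proof:** We maintain $0\le c_v(u)-a_v(u)\le q\big(N_v-\sum_z a_v(z)\big)$. Scaling and arrivals preserve this. Subtracting $\delta$ from $\lceil1/q\rceil$ counts raises the middle expression by at most $\delta$ and the last by at least $\delta$. ∎

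Write each item as one of $\lceil1/\epsilon\rceil$ *buckets* followed by $r$ *chunks* of $b=\lceil\log(\epsilon|U|)/r\rceil$ bits. Unused strings are treated as items that never occur.

A *prefix* of length $j$, for $1\le j\le r$, is a bucket followed by $j$ chunks. Prefixes of length $r$ are items, and shorter ones are *partial*. Every prefix counts as a prefix of itself. For a set $X$ of items, $P(X)$ is the set of all prefixes of members of $X$. For a function $f$ on prefixes and a set $Q$ of prefixes, we write
$$f(Q)=\sum_{p\in Q}f(p),\qquad f[u]=f(P(\{u\})).$$

The *ledger* $y_v$ of link $v$ assigns a nonnegative number to each prefix, initially zero. Both ends of the link store its nonzero entries. It changes by two operations.

- **Aging**, once per epoch: set $y_v(p):=\max\{0,\ \alpha y_v(p)-\theta n_v\}$ for every $p$.
- **Marking a prefix $p$:** set $y_v(z):=\tau_v$ for every partial prefix $z$ of $p$. If $p$ is an item, also add $\tau_v$ to $y_v(p)$.

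Since $\alpha\tau_v^-\le\tau_v$, we always have $y_v(p)\le\tau_v$ for partial $p$. Hence marks never decrease an entry. The *weight* of a mark is the total increase it causes. The combined effect of an epoch's marks does not depend on their order.

Capping the counts on prefixes is the idea behind the q-digest [13]. The aging step is that of time-sensitive lossy counting [10, 11].

## 3 Finding Frequent Items in Distributed Streams

For a non-leaf node $v$, let $a_v$ be the sum of its children's ledgers after they have finished the epoch. For a monitor, extend $a_v$ by zero to partial prefixes. The caps of the children add up to $\tau_v$, so at every node
$$a_v(p)\le\tau_v\qquad\text{for all partial }p.\tag{2}$$

A node tries to keep its own ledger from falling behind $a_v$. Fix a non-root node and drop the subscript $v$. Define
$$g(p)=a(p)-y(p)-\theta N,\qquad G(X)=g(P(X)),\qquad\lambda=\max_{X\ne\emptyset}\frac{G(X)}{|X|}.$$
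Thus $\lambda$ is the largest backlog per item over all sets of items, with shared prefixes counted once. These quantities change as marks are made.

> **Algorithm 1: Update the ledger** (each non-root node, at the end of each epoch)
>
> 1. Update the copies of the children's ledgers, if any. Let the *inflow* $I$ be $n$ at a monitor, and the total weight of the children's marks in this epoch elsewhere. Update $N$, age $y$, and set the *outflow* $F:=0$.
> 2. While $F<I+\kappa N/h$ and $\lambda\ge4\tau$:
>    - (a) Choose a set $X^*$ attaining $\lambda$, and any $u\in X^*$. Let $u_1,\dots,u_r=u$ be the prefixes of $u$.
>    - (b) Let $p=u_j$ for the least $j<r$ with $\sum_{i\le j}(\tau-y(u_i))\ge\tau$. If there is no such $j$, let $p=u$.
>    - (c) Mark $p$ and add the weight of the mark to $F$.
> 3. Send $n$ and the multiset of marked prefixes to the parent.

> **Algorithm 2: Produce the answer** (root node $R$)
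>
> 1. Update $N$ and the copies of the children's ledgers.
> 2. For every item $u$, set $\hat c(u):=a_R(u)$.

Ties are broken by a fixed rule. A node with $N=0$ has no inflow and makes no marks, so the lemmas below are trivial for it.

### 3.1 Setting the Number of Chunks

The parameter $r$ takes the place of the precision gradient. We first explain its role, and then bound the error and the load.

#### 3.1.1 Motivating Example

Suppose a node withholds each item until its count nears $\epsilon N$. Almost $1/\epsilon$ items can accumulate just below that threshold. A few more occurrences then make all their identifiers due in the same epoch.

Suppose instead that the node reveals one chunk for every $\epsilon N/r$ of an item's count. Items just below the threshold have then been named almost completely, and the burst shrinks by a factor of about $r$.

This arrangement also suits a hierarchy. Take two children of equal total weight. Let an item have reached the tolerance at the first child and be absent at the second. It has then reached half the tolerance at the parent, which owes half of its identifier and has already received all of it.

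In our protocol the allowance for incomplete identifiers, $(r-1)qN$, is paid once for the whole hierarchy. Each level adds only a scheduling delay worth $\Lambda qN$. When $r\gg h\Lambda$, these delays are negligible.

#### 3.1.2 Bounding the Error

We measure a node's backlog by
$$\Phi(\mu)=\max_X\big(G(X)-\mu|X|\big),\qquad\phi_i=\Phi(2i\tau)\quad(i\ge1),$$
where $X$ may be empty. The function $\Phi$ is nonnegative and convex, and it vanishes for $\mu\ge\lambda$.

**Lemma 2** *Consider a mark $p$ made by Algorithm 1, with $\lambda$ evaluated just before it.*

1. *Its weight lies in $[\tau,2\tau)$.*
2. *Every proper prefix of $p$ already had a positive ledger entry.*
3. *If $p$ is an item, then $y(p)\le a(p)$ after the mark.*
4. *For every $\mu\le\lambda-2\tau$, the mark lowers $\Phi(\mu)$ by at least its weight.*

Part 4 is the central step, because a mark must also help the sets $X$ that it barely touches. The proof is in Appendix A.

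Let $Z_v=\alpha Z_v^-+F_v$, initially zero, be the decayed total weight of all marks made by $v$.

**Lemma 3** *After Step 1 of Algorithm 1, $\phi_i\le\alpha\phi_i^-+I$ for all $i\ge1$. At the end of every epoch, $\phi_1+Z\le N$.*

**Proof:** We have $a\le\alpha a^-+e$ for a nonnegative function $e$ of total $I$. At a monitor, $e$ counts the epoch's arrivals. Elsewhere it is the increase caused by the children's marks. After aging,
$$y+\theta N\ge\alpha y^--\theta n+\theta(\alpha N^-+n)=\alpha(y^-+\theta N^-).$$
Hence $G(X)\le\alpha G^-(X)+I$ for every $X$. Since $\tau\ge\alpha\tau^-$, the first claim follows.

Marks are made only when $\lambda\ge4\tau$, so Lemma 2(4) applies to each of them with $\mu=2\tau$. At the end of the epoch, therefore,
$$\phi_1+Z\le\alpha(\phi_1^-+Z^-)+I.$$
Thus $\phi_1+Z$ is at most the decayed sum of all inflows. At a monitor this sum is $N$. Elsewhere it is the sum of the children's values of $Z$, which is at most $N$ by induction from the leaves. ∎

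**Lemma 4** *At the end of every epoch, $a_v[u]-y_v[u]\le\Lambda\tau_v$ for every non-root node $v$ and item $u$.*

**Proof:** We first show that $\phi_i\le2^{1-i}N$ at the end of every epoch. We use induction on the epoch and, within an epoch, on $i$. All quantities are initially zero.

*Base Case ($i=1$):* This follows from Lemma 3.

*Induction Step ($i\ge2$):* Consider the final value of $\lambda$ in the epoch. If $\lambda<2(i+1)\tau$, then $\phi_{i+1}=0$, and convexity gives $\phi_i\le\phi_{i-1}/2\le2^{1-i}N$.

Otherwise $\lambda\ge2(i+1)\tau$ held throughout the loop, because marks cannot increase $\lambda$. By Lemma 2(4), every mark lowered $\phi_i$ by at least its weight. Moreover, the loop ended with $F\ge I+\kappa N/h$. By Lemma 3,
$$\phi_i\le\alpha\phi_i^-+I-F\le\big(2^{1-i}-\kappa/h\big)N.\tag{3}$$
This completes the induction.

Now take $i=\lfloor\log(h/\kappa)\rfloor+2$. The right side of (3) is negative, while $\phi_i\ge0$. So the first case must hold, and $\lambda<2(i+1)\tau=(\Lambda-1)\tau$. Finally,
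$$a[u]-y[u]=G(\{u\})+r\theta N\le\lambda+\tau.\qquad∎$$

**Lemma 5** *Algorithm 2 produces an $(\epsilon,\alpha)$-synopsis after every epoch.*

**Proof:** We have $y_v(u)\le c_v(u)$ for every item $u$, by induction on time and from the leaves. Indeed, aging leaves $y_v(u)\le\alpha c_v^-(u)\le c_v(u)$. Marking $u$ leaves $y_v(u)\le a_v(u)\le c_v(u)$, by Lemma 2(3) together with Lemma 1 or the claim for the children. Hence $0\le\hat c(u)\le c(u)$.

Each monitor belongs to the subtrees of at most $h$ non-root nodes, so $\sum_{v\ne R}N_v\le hN$. Summing Lemma 4 over all non-root nodes gives a telescoping sum:
$$\sum_{\text{monitors }v}a_v(u)-a_R[u]=\sum_{v\ne R}\big(a_v[u]-y_v[u]\big)\le h\Lambda qN.$$
The sum over monitors is at least $c(u)-qN$ by Lemma 1. By (2), $a_R[u]\le\hat c(u)+(r-1)qN$. Therefore $c(u)-\hat c(u)\le(r+h\Lambda)qN=\epsilon N$. ∎

#### 3.1.3 Bounding the Worst-Case Load on Any Link

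A mark is cheap to describe because it extends a stored prefix by one chunk, and few prefixes are stored.

**Lemma 6** *At the end of every epoch, each ledger has at most $r(r+1)/q$ positive entries.*

The proof is in Appendix B. This bound does not depend on time, on the stream rates or on $|U|$.

**Lemma 7** *In each epoch, node $v$ makes at most*
$$K=\Big\lfloor\frac{\beta_v+\kappa}q\Big\rfloor+2h\ \le\ \Big(\frac{\beta_v+\kappa}\epsilon+1\Big)(r+h\Lambda)$$
*marks. Its message can be written in at most*
$$K\Big(\frac{\log(\epsilon|U|)}r+\log\frac{r^2}\kappa+6\Big)+2\log(n_v+1)\ \text{ bits.}$$

**Proof:** The loop condition and Lemma 2(1) give $F\le I+(\kappa/h+2q)N$ at every non-root node. Summing over the subtree of $v$ yields $F_v\le n_v+(\kappa+2hq)N_v$. Every mark weighs at least $qN_v$, so there are at most $K$ marks.

The message starts with the Elias gamma code of $n_v+1$, which takes at most $2\log(n_v+1)+1$ bits. From it the parent computes $N_v$, $K$ and the aged ledger.

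List the buckets, followed by the prefixes that are positive at the end of the epoch, ordered by length and then lexicographically. By Lemma 6 the list has at most
$$S=\lceil1/\epsilon\rceil+\lfloor r(r+1)/q\rfloor\le4r^2/q$$
members. By Lemma 2(2), every mark extends a member of the list by one chunk. The node sends the number of marks extending each member, padded with zeros to a vector of length $S$. It then sends the last chunks of the marks in the same order.

The parent decodes by increasing length, starting from the buckets. Once it knows the members of length $j$, it recovers the marks of length $j+1$. By Lemma 2(2), a mark makes no prefix newly positive except itself. So the members of length $j+1$ are exactly these marks and the prefixes of that length that were positive after aging.

The vector has nonnegative integer entries with sum at most $K$. Since $K\ge\kappa/q$, the number of possible vectors is
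$$\binom{S+K}K\le\big(\mathrm e\,(1+S/K)\big)^K\le(16r^2/\kappa)^K,$$
and the node sends the vector's index using a fixed length. The chunks take at most $Kb$ bits. Adding these costs, with $b\le\log(\epsilon|U|)/r+1$ and $K\ge2$, proves the lemma. ∎

**Theorem 1** *Let $\alpha,\eta,\kappa\in(0,1]$, $0<\epsilon<1$ and $\epsilon|U|\ge2$. On every hierarchy with $l$ levels there is a deterministic one-way protocol that maintains an $(\epsilon,\alpha)$-synopsis at the root on every input. In every epoch, every link $v$ carries at most*
$$\Big(\frac{\beta_v+\kappa}{\epsilon}+1\Big)\Big((1+\eta)\log(\epsilon|U|)+O\Big(\frac l\eta\log^2\frac l{\eta\kappa}\Big)\Big)+2\log(n_v+1)$$
*bits. The implied constant is absolute.*

**Proof:** Take $r=\lceil h\Lambda/\eta\rceil$ in Lemmas 5 and 7. Then
$$\frac{r+h\Lambda}r\le1+\eta,\qquad r+h\Lambda=O\Big(\frac l\eta\log\frac l\kappa\Big),\qquad\log\frac{r^2}\kappa+6=O\Big(\log\frac l{\eta\kappa}\Big).\qquad∎$$

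#### 3.1.4 Sending Whole Counts

Call a protocol *count-based* if it sends identifiers only whole, each node sends only identifiers it has observed or received, and $R$ gives positive estimates only to identifiers it has received. Its load is the number of identifiers sent. The frequent-item protocols of [1, 10] are count-based.

**Theorem 2** *For every hierarchy and all $\alpha,\kappa\in(0,1]$, a deterministic one-way count-based protocol maintains an $(\epsilon,\alpha)$-synopsis on every input. In every epoch, link $v$ carries the number $n_v$ and at most*
$$\Big(\frac{\beta_v+\kappa}\epsilon+1\Big)\cdot O\Big(l\log\frac l\kappa\Big)\ \text{ counts.}$$

**Proof:** Take $r=1$. Every mark is then an item, and $a_v$ is positive on it by Lemma 2(3). Send each marked item with its multiplicity, and apply Lemmas 5 and 7. ∎

### 3.2 Summary

For steady streams with $\alpha<1$, the choice $\kappa=\eta(1-\alpha)$ makes the first factor in Theorem 1 approach $(1+\eta)(1-\alpha)/\epsilon+1$. For steady streams without decay, $\kappa=\epsilon$ makes it $1/(\epsilon t)+2$ in epoch $t$. Even during an arbitrary burst, it is at most $(1+\kappa)/\epsilon+1$.

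## 4 Lower Bounds

Both lower bounds allow the protocol to know all stream volumes in advance. Their proofs reserve one item as *filler*, which supplies every occurrence not otherwise specified.

### 4.1 Load in Bits

A *cut* is a set of links such that every monitor lies below exactly one of them.

**Theorem 3** *Fix the number of occurrences at each monitor in epochs $1,\dots,t$, and a cut of $D$ links. Let $k_v=\lfloor n_v/(\lfloor\epsilon N_v\rfloor+1)\rfloor$, evaluated in epoch $t$. For every deterministic one-way protocol maintaining an $(\epsilon,\alpha)$-synopsis, there is an input with these volumes on which some link $v$ of the cut carries at least*
$$k_v\log\frac{|U|-1}{Dk_v}-1$$
*bits in epoch $t$. The product is read as zero when $k_v=0$.*

**Proof:** We may assume $1\le k_v\le(|U|-1)/D$ throughout the cut, since otherwise the claim is trivial.

For a set $A$ of $k_v$ non-filler items, fix an input below $v$ in which each member of $A$ occurs $\lfloor\epsilon N_v\rfloor+1$ times in epoch $t$, and everything else is filler. The messages on link $v$ before epoch $t$ do not depend on $A$. Call $u$ *hidden at $v$* if some $A\ni u$ and some $A'\not\ni u$ produce the same message in epoch $t$.

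Suppose $u$ were hidden at every link of the cut. Combining the corresponding inputs would give two global inputs that $R$ cannot distinguish. In one of them,
$$c(u)=\sum_v\big(\lfloor\epsilon N_v\rfloor+1\big)>\epsilon N,$$
which forces $\hat c(u)>0$. In the other, $c(u)=0$, which forces $\hat c(u)=0$. This is impossible.

Hence at some link $v$ of the cut, at least $(|U|-1)/D$ non-filler items are not hidden. Distinct $k_v$-subsets of these items produce distinct messages. There are at least $\big((|U|-1)/(Dk_v)\big)^{k_v}$ such subsets, and fewer than $2^{j+1}$ bit strings of length at most $j$. ∎

**Corollary 1** *Let $\alpha<1$ and let the streams have steady rate $k$. Suppose the parameters vary so that*
$$\frac{1-\alpha}\epsilon\to\infty,\qquad\epsilon k\to\infty,\qquad\log(mk)=O\Big(\frac{1-\alpha}\epsilon\Big),\qquad\rho:=\frac{\log(\epsilon|U|)}{l\log^2\frac l{1-\alpha}+\log d}\to\infty.$$
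*Then the least steady-state load of a deterministic one-way protocol maintaining an $(\epsilon,\alpha)$-synopsis is*
$$(1+o(1))\,\frac{1-\alpha}\epsilon\,\log(\epsilon|U|)\ \text{ bits.}$$

**Proof:** For the upper bound, apply Theorem 1 with $\eta=\rho^{-1/2}$ and $\kappa=\eta(1-\alpha)$. The $O(\cdot)$ term is $O(\rho^{-1/2}\log^2\rho)\cdot\log(\epsilon|U|)$. The term $2\log(n_v+1)$ is $O((1-\alpha)/\epsilon)$. Both are negligible.

For the lower bound, apply Theorem 3 to the $d$ links into $R$. We have $\beta_v\ge1-\alpha$ and $\epsilon N_v\ge\epsilon k\to\infty$, so $(1-o(1))(1-\alpha)/\epsilon\le k_v\le1/\epsilon$. The logarithm in Theorem 3 is therefore at least $\log(\epsilon|U|)-\log(2d)$. ∎

For a fixed hierarchy and fixed $\alpha$, the condition on $\rho$ says only that $\epsilon|U|\to\infty$.

### 4.2 Load in Counts

The next proof adapts the harmonic adversary from cup games [7].

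**Theorem 4** *Let $\alpha<1$, $k\ge1/\epsilon$ and $|U|\ge2+\frac d\epsilon\ln\frac1{1-\alpha}$. Suppose a deterministic one-way count-based protocol maintains an $(\epsilon,\alpha)$-synopsis on streams of steady rate $k$. If its steady-state load is at most an integer $B\ge1$, then*
$$B\ge\frac{1-\alpha}{8\epsilon}\ln\frac1{1-\alpha}.$$

**Proof:** Suppose not, and let $J=\lceil1/(1-\alpha)\rceil\le2/(1-\alpha)$. Then $|U|-1>dJB$. Choose $t$ so large that the load bound holds in epochs $t-J+1,\dots,t$. All earlier epochs will contain only filler.

Fix a child $v$ of $R$, and declare any $JB+1$ non-filler items *live*. For $j=J-1,\dots,0$, epoch $t-j$ begins with $(j+1)B+1$ live items. Give each of them $\lfloor n_v/((j+1)B+1)\rfloor$ occurrences below $v$. After the epoch, discard $B$ live items, including all those whose identifiers crossed link $v$.

One item $u$ survives, and its identifier has never crossed the link. Since $n_v\ge k\ge1/\epsilon$,
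$$c_v(u)\ge n_v\sum_{j<J}\alpha^j\Big(\frac1{2(j+1)B}-\epsilon\Big).\tag{4}$$

The initial live set was arbitrary. So for all but at most $JB$ non-filler items $u$, some input below $v$ satisfies (4) without $u$ crossing link $v$. Since $|U|-1>dJB$, one item $u$ has this property for every child of $R$. Combine the corresponding inputs. Then $\hat c(u)=0$, so $c(u)\le\epsilon N\le\epsilon n_R/(1-\alpha)$. Summing (4) over the children gives
$$\frac1{2B}\sum_{j<J}\frac{\alpha^j}{j+1}\le\frac{2\epsilon}{1-\alpha}.$$
The sum is at least 1. Using $\alpha^j\ge1-j(1-\alpha)$, it is also at least $\ln\frac1{1-\alpha}-1$. It is therefore at least $\frac12\ln\frac1{1-\alpha}$, which contradicts our supposition. ∎

**Corollary 2** *Fix $l$, and let $1/2\le\alpha<1$ and $\epsilon\le1-\alpha$. For $k$ and $U$ as in Theorem 4, the least steady-state load of a deterministic one-way count-based protocol maintaining an $(\epsilon,\alpha)$-synopsis is $\Theta\big(\frac{1-\alpha}\epsilon\log\frac1{1-\alpha}\big)$ counts.*

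**Proof:** Apply Theorem 2 with $\kappa=1-\alpha$, and Theorem 4. Load zero is impossible, because a new item may take over the streams at any time. ∎

## 5 Related Work

The problem and the per-epoch load measure are due to Manjhi et al. [10]. Their optimality result concerns precision gradients for summaries of single epochs. Manjhi, Nath and Gibbons [9] minimize total communication on irregular trees. Agarwal et al. [1] remove the dependence on depth for one-time aggregation. Our protocol can send less than these methods because its links retain state between epochs.

Sending only what has changed is the basis of distributed tracking [4]. On a star, Yi and Zhang [15] track frequent items deterministically with $O((m/\epsilon)\log N)$ words in total. Chan et al. [3] obtain a comparable bound with one-way messages and extend it to sliding windows; see also Cormode and Yi [6]. These results already show that average cost can follow the relative growth of the data. They bound totals over long periods, whereas we bound each epoch on each link of a hierarchy.

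Huang, Yi and Zhang [8] reduce the total further using randomization and two-way messages, with a probabilistic guarantee for each item. Our lower bounds do not cover such protocols. Ye and Fan [14] determine leading constants in bits for a different problem, the one-time aggregation of sparse histograms under $\ell_1$ error.

The ledger combines the capped prefix counts of the q-digest [13] with the aging of lossy counting [10, 11]. Cormode, Korn and Tirthapura [5] studied decayed q-digests. Keeping backlog logarithmic by greedy service is the cup game of Dietz and Sleator [7]; see [2] for multiprocessor versions. In our setting the cups are overlapping paths whose shared parts may have negative contents. Our additions are the chunk-by-chunk transmission of the ledger and the selection rule of Lemma 2, which handles this overlap.

## 6 Summary

We studied the worst-case load per link and per epoch needed to maintain decayed frequency counts over a hierarchy. Sending identifiers in pieces makes the leading term proportional to the fresh fraction of the data and independent of depth. Under the conditions of Corollary 1, this term is optimal for deterministic one-way protocols, including its constant. Whole identifiers cost an additional factor of order $\log\frac1{1-\alpha}$, which is tight for fixed depth under the conditions of Corollary 2.

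Our bounds in bits need not match when $\log(\epsilon|U|)$ is small compared with $l\log^2\frac l{1-\alpha}$. For very deep hierarchies with short identifiers, mergeable summaries can remain cheaper. The best dependence on depth in that range is open.

## A Proof of Lemma 2

Let $X^*$, $u$ and $p$ be as chosen in Algorithm 1, and let $\delta$ be the weight of the mark. The quantities $y$, $g$, $G$, $\lambda$ and $\Phi$ are evaluated before the mark, and $G'$ denotes $G$ after it. We proceed in four steps.

**Step 1 (Parts 1 and 2).** By the choice of $p$,
$$\sum_{z\text{ a proper prefix of }p}\big(\tau-y(z)\big)<\tau.\tag{5}$$
The terms are nonnegative, so every such $z$ has $y(z)>0$. The entry of $p$ itself rises by at most $\tau$, so $\delta<2\tau$. If $p$ is partial, then $\delta\ge\tau$ by Step 2(b) of the algorithm. If $p$ is an item, its own entry rises by $\tau$.

**Step 2 (a consequence of the choice of $X^*$).** Let $x$ be any prefix of $u$. Let $Y$ be the set of members of $X^*$ that have $x$ as a prefix, so that $u\in Y$. Let $Q$ be the set of members of $P(Y)$ that have $x$ as a prefix. Then
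$$P(X^*)\setminus P(X^*\setminus Y)=Q\cup V$$
for some set $V$ of proper prefixes of $x$.

We have $G(X^*)=\lambda|X^*|$. We also have $G(X^*\setminus Y)\le\lambda|X^*\setminus Y|$, even if $Y=X^*$. Subtracting gives
$$g(Q)+g(V)\ge\lambda|Y|.\tag{6}$$
In addition, (2) implies that every partial prefix $z$ satisfies
$$\max\{g(z),0\}\le\tau-y(z).\tag{7}$$

**Step 3 (Part 3).** Suppose $p=u$, and take $x=u$, so that $Y=Q=\{u\}$. By (5) and (7), $g(V)<\tau$. Then (6) gives $a(u)-y(u)\ge g(u)>\lambda-\tau\ge3\tau$. Adding $\tau$ to $y(u)$ therefore leaves it below $a(u)$.

**Step 4 (Part 4).** Let $\mu\le\lambda-2\tau$, and let $X$ be any set of items, possibly empty. We show that
$$G'(X)-\mu|X|\le\Phi(\mu)-\delta.$$

If $p\in P(X)$, then $P(X)$ contains every entry changed by the mark. Thus $G'(X)=G(X)-\delta$, and the inequality follows.

Otherwise, let $x$ be the shortest prefix of $p$ outside $P(X)$, and take $Y$, $Q$ and $V$ from Step 2. The set $P(X)$ contains all proper prefixes of $x$, and contains neither $x$ nor any extension of $x$. Hence $Y$ is disjoint from $X$, and
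$$G(X\cup Y)=G(X)+g(Q).$$
The mark raises the entry of each $z\in V\subseteq P(X)$ by $\tau-y(z)$, which is at least $g(z)$ by (7). It lowers no entry. Using (6),
$$G'(X)\le G(X)-g(V)\le G(X)+g(Q)-\lambda|Y|=G(X\cup Y)-\lambda|Y|.$$
Since $|Y|\ge1$, we conclude that
$$G'(X)-\mu|X|\le\Phi(\mu)-(\lambda-\mu)|Y|\le\Phi(\mu)-2\tau\le\Phi(\mu)-\delta.\qquad∎$$

## B Proof of Lemma 6

Fix a non-root node. Define $\psi(p)=y(p)+\theta N$ if $y(p)>0$, and $\psi(p)=0$ otherwise.

If $p$ is positive after aging, then
$$\psi(p)=\alpha y^-(p)-\theta n+\theta(\alpha N^-+n)=\alpha\psi^-(p).$$
Otherwise $\psi(p)=0$ after aging.

A mark changes $\psi(p)$ only if $p$ is a prefix of the mark. It then raises $\psi(p)$ by at most $\tau+\theta N=(1+1/r)\tau$. By Lemma 2(1), this is at most $1+1/r$ times the weight of the mark.

Let $Z(p)$ be the decayed total weight of all marks that have $p$ as a prefix. The preceding observations show that every positive $p$ satisfies
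$$\theta N<\psi(p)\le(1+1/r)\,Z(p).$$

Call a positive prefix *maximal* if none of its proper extensions is positive. No mark has two different maximal prefixes among its prefixes. So the values $Z(p)$ over maximal $p$ sum to at most $Z$, which is at most $N$ by Lemma 3. There are therefore at most $(1+1/r)/\theta=(r+1)/q$ maximal prefixes. Every positive prefix is one of the at most $r$ prefixes of a maximal one, which gives the bound $r(r+1)/q$. ∎
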